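\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\PACK}{\mathrm{PACK}}
\newcommand{\varsof}{\mathit{varsof}}
\newcommand{\calF}{\mathcal{F}}

\title{Approximating the Cluster LP for Bayesian Network Structure Learning:\\
The Threshold is $n/4$ unless NP = ZPP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster linear program (LP) is a standard source of lower bounds for
Bayesian network structure learning, but separating its inequalities is NP-hard.
The solver ELSA replaces it with a greedy polynomial-time bound. We determine how
far such a replacement can be improved in the worst case, for arbitrary local
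scores measured from the sum of the best local scores. With $n$ random
variables, the greedy bound is within a factor $n$ of the LP, and some runs lose
a factor $n-1$. We give a deterministic polynomial-time algorithm, using dual
solutions of the same form, whose bound is within a factor $n/4+O(n^{2/3})$ of
both the LP and the optimum. We then prove that, unless NP = ZPP, no
polynomial-time algorithm approximates the LP within $(1/4-\varepsilon)n$, even
with 0/1 scores and parent sets of size bounded in terms of $\varepsilon$.
Unconditionally, $1/4$ is also the exact asymptotic constant in the integrality
gap of the LP.
\end{abstract}

\section{Introduction}

Score-based Bayesian network structure learning (BNSL) asks for one parent set
per random variable, such that the resulting graph is acyclic and has minimum
total score. The problem is NP-hard~\cite{chickering}, and solvers based on
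branch-and-bound depend on the quality of their lower bounds.

GOBNILP~\cite{gobnilp} obtains its bounds from the cluster inequalities of
Jaakkola et al.~\cite{jaakkola}. Cussens et al.~\cite{cussens} proved that
finding a violated cluster inequality is NP-hard, even when parent sets have
size at most two. Their theorem concerns exact separation and leaves open how
well the value of the resulting \emph{cluster LP} can be approximated.

ELSA, by Tr\"osser, de Givry and Katsirelos~\cite{elsa}, is built on such an
approximation. It extends the constraint programming solver
CPBayes~\cite{cpbayes} with a bound that gives up exactness twice: it finds only
clusters that an acyclicity test can detect, and it assigns their dual variables
greedily. The method performs well in experiments. Its authors show by example
that the bound depends on which clusters are chosen. We know of no analysis of
how much is lost, or of how much a better polynomial-time method could recover.

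In this work, we answer both questions in the worst case. Local scores are
arbitrary inputs, $n$ is the number of random variables, and all ratios refer to
the score in excess of the trivial bound, which is the part that cluster
inequalities have to account for. In Section~\ref{sec:upper}, we observe that
the ratio of the greedy bound, over all of its possible runs, lies between $n-1$
and $n$, and we give an algorithm with ratio $n/4+O(n^{2/3})$. In
Section~\ref{sec:construction}, we construct instances in which the useful
clusters encode solutions of a hitting set problem. In Section~\ref{sec:limits},
we deduce our main result: unless NP = ZPP, the cluster LP cannot be
approximated within $(1/4-\varepsilon)n$. Under this assumption, polynomial-time
cut selection and LP solving can improve the worst-case ratio of ELSA by an
asymptotic factor of four, and no more. The same section gives tight
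unconditional gaps, and hardness within $n^{1/2-\varepsilon}$ assuming only
P $\neq$ NP. It also shows that, unless NP = ZPP, the relaxation is harder to
approximate than BNSL itself.

\section{Preliminaries}

\subsubsection*{Structure Learning}

An instance has a set $V$ of $n\ge2$ vertices. Each vertex $v$ has an explicitly
listed domain $D(v)$ of subsets of $V\setminus\{v\}$, called its \emph{values}
or parent sets, with rational scores $\sigma^v(S)$. We write $m$ for the total
number of values. The \emph{cost} of a value is
\[
c_{v,S}=\sigma^v(S)-\min_{S'\in D(v)}\sigma^v(S')\ \ge\ 0 .
\]
An assignment selects one value per vertex. We assume that an acyclic assignment
exists, and $\OPT$ denotes the least cost of one.

The procedure \texttt{acycChecker}~\cite{cpbayes,elsa} decides in polynomial
time whether given domains admit an acyclic assignment, and finds one if they
do. It starts with $C=V$ and repeatedly removes from $C$ a vertex that has a
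value disjoint from $C$. It succeeds if $C$ becomes empty.

\subsubsection*{Cluster Bounds}

A \emph{cluster} is a nonempty set $C\subseteq V$. For a vector $x$ indexed by
values, let
\[
\varsof(C)=\{(v,S): v\in C,\ S\in D(v),\ S\cap C=\emptyset\},
\qquad x(C)=\sum_{(v,S)\in\varsof(C)}x_{v,S}.
\]
The \emph{contribution} of $v\in C$ is the part of this sum that comes from
$D(v)$. The cluster LP minimises $c^Tx$ over $x\ge0$ subject to
\begin{align}
\textstyle\sum_{S\in D(v)}x_{v,S}&=1 &&\text{for every vertex } v,\label{eq:one}\\
x(C)&\ge1 &&\text{for every cluster } C.\label{eq:cluster}
\end{align}
Its integer solutions are exactly the acyclic assignments~\cite{jaakkola,cussens}.
We denote its optimum by $\LP$.

A \emph{packing} gives each cluster a weight $y_C\ge0$ in such a way that every
\emph{reduced cost}
\[
c_{v,S}-\sum_{C:\,(v,S)\in\varsof(C)}y_C
\]
is nonnegative. Its weight is $|y|=\sum_Cy_C$, and $\PACK$ is the largest weight
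of a packing. By duality, $\PACK$ is the minimum of $c^Tx$ over $x\ge0$ subject
to~\eqref{eq:cluster} alone. Hence
\[
\PACK\le\LP\le\OPT .
\]

ELSA fixes the dual variables of~\eqref{eq:one} at the best local scores, so the
dual solutions it computes are packings. An \emph{RC-cluster} is a cluster $C$
for which all values in $\varsof(C)$ have positive reduced cost. As long as
there is one, ELSA finds an inclusion-minimal RC-cluster and raises its weight
as far as possible.

An algorithm \emph{approximates} a quantity $z$ within $\rho$ if it returns a
number $\beta$ with $\beta\le z\le\rho\beta$. A method that selects some cluster
inequalities and finds a dual feasible solution of the resulting LP returns a
number $\beta\le\LP$. Hardness of approximating $\LP$ therefore applies to every
such method.

\subsubsection*{Two Known Results}

For a nonempty family $\calF$ of nonempty subsets of $\{1,\dots,q\}$, let
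$\tau(\calF)$ be the least size of a set that meets all members of $\calF$.

\begin{property}[Bellare et al.~\cite{bglr}]\label{prop:hs}
For every constant $g\ge1$, given $\calF$ and an integer $1\le\tau_0\le q$, it
is NP-hard to distinguish $\tau(\calF)\le\tau_0$ from $\tau(\calF)>g\tau_0$.
\end{property}

The next property follows from Hoeffding's comparison of sampling with and
without replacement~\cite[Theorem 4]{hoeffding} and the usual exponential moment
bounds.

\begin{property}\label{prop:tail}
Draw fixed numbers of balls without replacement from several independent urns,
$M$ balls in all. Let $X$ count the marked balls drawn, and let
$\mu=\mathbb{E}X$. Then $\Pr[X\ge\mu+\varepsilon M]\le e^{-2\varepsilon^2M}$ for
$\varepsilon>0$, and $\Pr[X\ge z]\le(e\mu/z)^z$ for $z>\mu$.
\end{property}

\section{Packing Clusters within $n/4$}\label{sec:upper}

We begin with the greedy bound. Its guarantee follows from the standard
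primal-dual argument for covering problems~\cite{bye}.

\begin{theorem}\label{thm:greedy}
If a packing $y$ leaves no RC-cluster, then $\OPT\le n|y|$.
\end{theorem}

\begin{proof}
Run \texttt{acycChecker} on the values of reduced cost zero. It succeeds, since
a set on which it gets stuck is an RC-cluster. Let $x$ be the 0/1 vector of the
assignment found. Then $c^Tx=\sum_Cy_C\,x(C)\le n|y|$.
\end{proof}

\begin{example}
Let $n\ge3$ and $V=\{v_1,\dots,v_{n-1},z\}$. The only value of $z$ is
$V\setminus\{z\}$. Vertex $v_i$ has the value $\{v_{i-1},z\}$ of cost 0, where
$v_0=v_{n-1}$, and the value $\emptyset$ of cost 1. If minimisation tests $z$
first, ELSA obtains the minimal RC-cluster $V\setminus\{z\}$. Giving it weight 1
makes all reduced costs zero, so the run ends with bound 1. Giving weight 1 to
each cluster $\{v_i,z\}$ instead shows that $\PACK=\LP=\OPT=n-1$.
\end{example}

\subsection{An Acyclicity Checker that Can Wait}

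To do better, we guide \texttt{acycChecker} with a fractional vector $x$ and
allow it to decline an available parent set. It will end with either a cheap
acyclic assignment or a violated cluster inequality. Let
\[
k=\lceil n^{1/3}\rceil+2,\qquad
\alpha=\frac{n+k^2}{4(1-2/k)},\qquad
\rho=\Bigl(1+\frac1k\Bigr)\alpha=\frac n4+O(n^{2/3}).
\]
Suppose we are given $x\ge0$ and $W>0$ with $c^Tx\le W$. Sort each domain by
non-increasing cost, and write $\preceq$ for this order. The \emph{level} of a
value is
\[
\ell_v(S)=\min\Bigl\{1,\ \alpha\sum_{S'\preceq S}x_{v,S'}\Bigr\}.
\]
For $r\in(0,1]$, let $Q_v(r)$ be the cost of the first value of $v$ whose level
is at least $r$, or 0 if there is none. A given $S$ is that first value on an
interval of length at most $\alpha x_{v,S}$. Together with the sorting, this
gives
\begin{equation}\label{eq:Q}
\sum_v\int_0^1Q_v(r)\,dr\le\alpha W,
\qquad\text{and}\qquad
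Q_v(r)\ge c_{v,S}\ \text{ for } 0<r\le\ell_v(S).
\end{equation}

The intuition is that each vertex draws a uniform threshold and accepts only
values whose level reaches it. A vertex that has been offered level $s$ is still
waiting with probability $1-s$, and then contributes at most $s/\alpha$ to the
cluster of waiting vertices. The constant $1/4$ is the maximum of $s(1-s)$.

Algorithm~\ref{alg:wait} makes these choices deterministically. Its state
consists of the set $C$ of waiting vertices, a number $s_v\in[0,1)$ for each
$v\in C$, and a selected value $S_v$ for each $v\notin C$. With
$\varphi(s)=\min\{4,1/(1-s)\}$, define
\begin{gather*}
A=\sum_{v\notin C}c_{v,S_v}+\sum_{v\in C}\frac1{1-s_v}\int_{s_v}^1Q_v(r)\,dr,\\
P=\Bigl(1+\frac1k\Bigr)^{-n}\prod_{v\in C}\Bigl(1+\frac{\varphi(s_v)}k\Bigr),
\qquad
\Phi=\frac A{\alpha W}+\frac Pk .
\end{gather*}
We use three properties of $\varphi$: $\varphi(0)=1$, $4s\le\varphi(s)\le4$, and
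$(1-s)\varphi(s)$ is non-increasing.

\begin{algorithm}[t]
\DontPrintSemicolon
$C\gets V$, and $s_v\gets0$ for all $v$\;
\While{some $(v,S)\in\varsof(C)$ has $\ell_v(S)>s_v$}{
  make a permitted move that gives the least $\Phi$:\;
  \quad \emph{accept}: $S_v\gets S$ and $C\gets C\setminus\{v\}$\;
  \quad \emph{wait} (permitted if $\ell_v(S)<1$): $s_v\gets\ell_v(S)$\;
}
\lIf{$C=\emptyset$}{\Return the assignment $(S_v)_{v\in V}$}
\Return the cluster $C$\;
\caption{Acyclicity checker with waiting}
\label{alg:wait}
\end{algorithm}

\begin{theorem}\label{thm:round}
Given rational $x\ge0$ and $W>0$ with $c^Tx\le W$, Algorithm~\ref{alg:wait}
returns in polynomial time either an acyclic assignment of cost at most
$\rho W$, or a cluster $C$ with $x(C)<1$.
\end{theorem}

\begin{proof}
Each value is processed at most once, so there are at most $m$ moves. Initially
$\Phi\le1+1/k$ by~\eqref{eq:Q}.

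We claim that $\Phi$ never increases. Consider a move with $s=s_v$ and
$\ell=\ell_v(S)$. Suppose that we accept with probability $p=(\ell-s)/(1-s)$ and
wait otherwise. Note that $p=1$ when waiting is not permitted. The expected new
term of $v$ in $A$ is
\[
\frac{(\ell-s)\,c_{v,S}}{1-s}+\frac1{1-s}\int_\ell^1Q_v
\ \le\ \frac1{1-s}\int_s^1Q_v ,
\]
by~\eqref{eq:Q}. The expected new factor of $v$ in $P$ is 1 if $\ell=1$, and
otherwise it is
\[
1+\frac{(1-\ell)\varphi(\ell)}{(1-s)k}\ \le\ 1+\frac{\varphi(s)}k .
\]
Nothing else changes. So $\Phi$ does not increase in expectation, and the best
permitted move does not increase it.

If the algorithm ends with $C=\emptyset$, every vertex was removed after its
parents. The assignment is therefore acyclic, and its cost is
$A\le\alpha W\Phi\le\rho W$.

Suppose that it ends with $C\ne\emptyset$, and let $v\in C$. If $v$ has values
disjoint from $C$, the last of them has level at most $s_v<1$. This level is not
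truncated, so $v$ contributes at most $s_v/\alpha$ to $x(C)$. Thus $x(C)\ge1$
would give $\sum_{v\in C}\varphi(s_v)\ge4\alpha$. Since
$\ln(1+u)\ge(1-2/k)u$ for $0\le u\le4/k$, we would get
\[
\ln P\ \ge\ \frac{4\alpha(1-2/k)-n}k\ =\ k .
\]
Then $\Phi\ge e^k/k>1+1/k$, a contradiction.
\end{proof}

\subsection{From Clusters to a Lower Bound}

\begin{theorem}\label{thm:upper}
A deterministic polynomial-time algorithm computes, for any instance, an acyclic
assignment of some cost $U$ and a packing $y$ with
$U\le(n/4+O(n^{2/3}))\,|y|$. In particular, $|y|$ approximates each of $\PACK$,
$\LP$ and $\OPT$ within $n/4+O(n^{2/3})$.
\end{theorem}

\begin{proof}
Scale the costs to integers and start from any acyclic assignment. We proceed in
phases, with $U$ the cost of the current assignment. If $U=0$, return $y=0$.
Otherwise let $J$ be the set of values of positive cost, and set
\[
\xi=1/n,\qquad W=(1-\xi)U/\rho,\qquad T=2n^2\lceil\log_2m\rceil .
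\]
The phase starts with $y=0$ and $w_j=1$ for $j\in J$. The \emph{load} of
$j\in J$ is $\sum_{C:\,j\in\varsof(C)}y_C/c_j$.

In each iteration, set $x_j=Ww_j/(c_j\sum_{i\in J}w_i)$ for $j\in J$, and
$x_j=1$ for values of cost zero. Then $c^Tx=W$, and we call
Algorithm~\ref{alg:wait}. If it returns an assignment, its cost is at most
$(1-\xi)U$ and we start a new phase. Otherwise it returns $C$ with $x(C)<1$. The
set $\varsof(C)$ is then contained in $J$, and it is nonempty because an acyclic
assignment exists. Let $\delta$ be the least cost in it. Add $\delta$ to $y_C$,
and multiply $w_j$ by $1+\xi\delta/c_j$ for each $j\in\varsof(C)$. As soon as
the largest load $\Lambda$ is at least $T$, stop and return the current
assignment and $y/\Lambda$, which is a packing.

Each iteration raises some load by 1, so a phase has at most $mT$ iterations.
The number of phases is polynomial because the integer $U$ shrinks by a factor
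$1-1/n$ in each. All numbers have polynomial length.

Consider the last phase. An iteration multiplies $\sum_jw_j$ by
$1+\xi\delta\,x(C)/W\le e^{\xi\delta/W}$. Also $1+\xi u\ge(1+\xi)^u$ for
$u\in[0,1]$. At the end we therefore have
$(1+\xi)^\Lambda\le\sum_jw_j\le me^{\xi|y|/W}$, and so
\[
\frac{|y|}\Lambda\ \ge\ \frac W\xi\Bigl(\ln(1+\xi)-\frac{\ln m}T\Bigr)
\ \ge\ (1-\xi)W\ =\ \frac{(1-1/n)^2}\rho\,U. \qedhere
\]
\end{proof}

\paragraph{Related Work.}
Using a failed rounding attempt to produce a cut goes back to Carr et
al.~\cite{carr}. The function $\Phi$ is a pessimistic estimator in the sense of
Raghavan~\cite{raghavan}, and the weight updates are those of Garg and
K\"onemann~\cite{gk}. Hof et al.~\cite{hof} prove a tight bound of $n/4$ on the
critical threshold value of simple games, a different parameter of covering
problems in which the maximum of $s(1-s)$ also appears. There $n$ counts the LP
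variables, while here it counts the domains, each of which may be large.
Ziegler's approximation guarantees for bounded in-degree~\cite{ziegler} concern
the maximisation form of BNSL and do not give ratios for our costs.

\section{Hiding the Useful Clusters}\label{sec:construction}

We now build instances in which almost every vertex can take the empty parent
set at cost 1, and at least about half of them must do so. If a given family has
a small hitting set, clusters containing just one of these vertices prove this
bound. If it has none, a fractional solution of cost about 2 satisfies all
cluster inequalities. The construction has to do this with few auxiliary
vertices, since these count towards $n$.

\subsection{Gates and Funnels}

For $0\le a<\Delta$, a \emph{$(\Delta,a)$-gate} is a vertex with $\Delta$
designated \emph{inputs}, whose values are all sets of $\Delta-a$ inputs, each
of cost 0. A set $C$ \emph{blocks} the gate if it contains more than $a$ of the
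inputs, that is, if it meets every value.

A \emph{funnel} consists of disjoint nonempty layers $V_0,\dots,V_h$. For
$i\ge1$, every vertex of $V_i$ is a $(\Delta_i,a_i)$-gate with inputs in
$V_{i-1}$, and all vertices of $V_{i-1}$ are inputs of equally many gates. We
write $N=|V_0|$, and $d_i=\binom{\Delta_i}{a_i}$ for the domain size in layer
$i$. The \emph{leak} of the funnel is $\lambda=\sum_ia_i/\Delta_i$.

The funnel is \emph{$(b,t)$-safe}, where $b\ge1$, if there are numbers
$b=t_0,t_1,\dots,t_h=t$ such that for every $i\ge1$:
\begin{enumerate}
\item[(S1)] any set of at most $t_{i-1}$ vertices of $V_{i-1}$ blocks at most
$t_i/2$ gates of $V_i$;
\item[(S2)] $d_i\le t_i/2$.
\end{enumerate}
Finally, the \emph{length} of a vertex $v$ is $\sum_{S\in D(v)}|S|$.

\begin{lemma}\label{lem:funnel}
Fix a rational $0<\varepsilon\le1/10$ and a power of two
$K\ge3360/\varepsilon$. For every sufficiently large $h$, we can sample in time
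polynomial in $N$ a funnel with $N=K^{46}4^{h-1}$ and $|V_h|=K^{23}2^{h-1}$ such
that:
\begin{enumerate}
\item[(a)] its leak is at most $1/2+\varepsilon$;
\item[(b)] $\Delta_1=K^{28}$, and $|V_1|$ plus the total length of the vertices
in $V_2,\dots,V_h$ is at most $\varepsilon N$;
\item[(c)] with probability at least $1/2$, it is
$((1/2-\varepsilon)N,\,K^{21})$-safe.
\end{enumerate}
Statements (a) and (b) hold for every sample.
\end{lemma}

\begin{proof}
Put $N_0=N$ and $t_0=(1/2-\varepsilon)N$. For $1\le i\le h$, put
\[
|V_i|=N_i=K^{23}2^{2h-1-i},\qquad t_i=K^{21}4^{h-i},\qquad
\gamma_i=t_i/N_i=K^{-2}2^{1-i}.
\]
Thus $N=K^{23}N_1=K^{25}t_1$. The gate parameters are
\[
\Delta_1=K^{28},\quad a_1=\Delta_1/2,\qquad\quad
\Delta_i=K\,2^{\lfloor\min(i-2,\,h-i)/42\rfloor},\quad a_i=20
\quad(2\le i\le h).
\]
Split $V_{i-1}$ into $\Delta_i$ columns of equal size. For each column
independently, choose a uniformly random map from $V_i$ to the column among
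those whose fibres all have the same size. The inputs of a gate are its images
under these $\Delta_i$ maps. The divisions are exact, because all $N_i$ and
$\Delta_i$ are powers of two and $1\le N_{i-1}/\Delta_i\le N_i$.

(a) Each exponent $\lfloor\min(i-2,h-i)/42\rfloor$ occurs at most 84 times. So
$\lambda\le1/2+20\cdot84\cdot2/K\le1/2+\varepsilon$.

(b) A gate of layer $i\ge2$ has length at most
$\Delta_i^{21}\le K^{21}2^{(i-2)/2}$. The quantity in (b) is thus at most
\[
N_1+K^{21}N_1\sum_{i\ge2}2^{-i/2}\ \le\ 3N/K^2\ \le\ \varepsilon N .
\]

(c) Condition (S2) holds for $i=1$ when $h$ is large, because $d_1$ does not
depend on $h$. For $i\ge2$, we have
$d_i\le\Delta_i^{20}\le K^{20}2^{h-i}\le t_i/2$.

For (S1), fix $B\subseteq V_{i-1}$ with $|B|\le t_{i-1}$, and
$G\subseteq V_i$ with $|G|=s=t_i/2$. Let $X$ count the pairs formed by a gate of
$G$ and one of its inputs in $B$. Property~\ref{prop:tail} applies to $X$, with
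one urn per column, $M=\Delta_is$ and $\mu=M|B|/N_{i-1}$.

If $i=1$ and $B$ blocks all of $G$, then $X\ge M/2\ge\mu+\varepsilon M$. This
has probability at most
$\exp(-\varepsilon^2\Delta_1t_1)=\exp(-\varepsilon^2K^3N)$. There are at most
$4^N$ pairs $(B,G)$, so (S1) fails for $i=1$ with probability below $1/100$.

If $i\ge2$, it suffices to consider $|B|=t_{i-1}=8s$. Write
$\gamma=\gamma_{i-1}$, and note that $\Delta_i\le\gamma^{-1/2}$. If $B$ blocks
all of $G$, then $X\ge20s$, which has probability at most
$(e\gamma\Delta_i/20)^{20s}\le(e\sqrt\gamma/20)^{20s}$. There are at most
$(e/\gamma)^{8s}$ choices of $B$ and $(4e/\gamma)^s$ choices of $G$. So (S1)
fails for this $i$ with probability at most
\[
\bigl(4e^9(e/20)^{20}\gamma\bigr)^s\ \le\ \gamma_{i-1}.
\]
The total failure probability is at most $1/100+2/K^2<1/2$.
\end{proof}

\subsection{Attaching a Hitting Set Instance}

Take a funnel, integers $R\ge2$ and $L\ge1$ such that $R^L$ divides $|V_h|$, and
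a family $\calF$ of $f\ge1$ nonempty subsets of $\{1,\dots,q\}$. We complete the
funnel to a BNSL instance as follows.
\begin{enumerate}
\item Split $V_h$ into $R^L$ groups of equal size. For each group add a
\emph{collector}, a gate with $a=0$ whose inputs are that group.
\item For each $j\in\{1,\dots,q\}$, add a complete $R$-ary tree of depth $L$.
All these trees have the collectors as their leaves. The internal vertices are
new $(R,1)$-gates, whose inputs are the $R$ vertices directly below them. The
root of tree $j$ is $g_j$.
\item Add vertices $z_1,\dots,z_f$. Each has the $f$ values $\{g_j:j\in F\}$ for
$F\in\calF$, all of cost 0.
\item Give each $v\in V_0$ the values $\{z_1\},\dots,\{z_f\}$ of cost 0, and the
value $\emptyset$ of cost 1.
\end{enumerate}
List the vertices in the order $V_0,\dots,V_h$, collectors, trees from the
leaves up, and $z_1,\dots,z_f$. Outside $V_0$, every value consists of earlier
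vertices. So assigning $\emptyset$ throughout $V_0$ gives an acyclic assignment.

\begin{lemma}\label{lem:large}
For any funnel of leak $\lambda$, the completed instance satisfies
\[
\LP\ge N\bigl(1-\lambda-\tau(\calF)L/R\bigr)
\qquad\text{and}\qquad
\OPT\ge N(1-\lambda-L/R).
\]
\end{lemma}

\begin{proof}
Choose $v_0\in V_0$ uniformly. For $i=1,\dots,h$, choose $v_i$ uniformly among
the gates that have $v_{i-1}$ as an input. For each $j$, extend this sequence to
a path $\pi_j$ through the collector of $v_h$ and up tree $j$ to $g_j$.

By regularity, each step of $\pi_j$ is uniform among the pairs (input, gate) of
its layer or tree level. So, given that a $(\Delta,a)$-gate lies on $\pi_j$, its
predecessor on the path is uniform among its inputs. Any fixed value of the gate
omits the predecessor with probability $a/\Delta$.

Let $x$ be feasible for the cluster LP, and let $H$ be a minimum hitting set of
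$\calF$. Let the random cluster $C$ consist of $z_1,\dots,z_f$ and the vertices
of the paths $\pi_j$ for $j\in H$. Each $z_i$ contributes 0 to $x(C)$, because
$H$ meets all members of $\calF$. The vertex $v_0$ contributes
$x_{v_0,\emptyset}$, which has mean $c^Tx/N$. A gate contributes only through
values that omit its predecessor. By~\eqref{eq:one}, the expected contribution
is therefore at most $\lambda$ from the gates of the funnel, 0 from the
collector, and at most $L/R$ from each tree in $H$. Hence
\[
1\ \le\ \mathbb{E}\,x(C)\ \le\ c^Tx/N+\lambda+|H|L/R ,
\]
which is the first claim.

Now take an acyclic assignment and a topological order of it. The first $z_i$ in
the order has a parent $g_j$, which precedes all of $z_1,\dots,z_f$. So every
ancestor of $g_j$ in $V_0$ has the value $\emptyset$. With probability at least
$1-\lambda-L/R$, no gate of $\pi_j$ omits its predecessor, and then $v_0$ is
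such an ancestor. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:small}
Suppose that the funnel is $(b,t)$-safe and $2^L>t$. Then $\PACK\le N/b$. If
also $\tau(\calF)\ge R$, then $\LP\le N/b$.
\end{lemma}

\begin{proof}
Let $x$ be uniform on the domain of each vertex outside $V_0$. For $v\in V_0$,
let $x_{v,\emptyset}=1/b$ and $x_{v,\{z_i\}}=(1-1/b)/f$. This vector
satisfies~\eqref{eq:one} and has cost $N/b$. We first prove three facts about
any cluster $C$ with $x(C)<1$.

(i) \emph{$C$ meets $V_0$.} Otherwise the earliest vertex of $C$ in our listing
contributes 1.

(ii) \emph{$C$ contains at most $t$ collectors.} We show by induction that
$|C\cap V_i|\le t_i$. For $i=0$, each vertex of $C\cap V_0$ contributes at least
$1/b$. For $i\ge1$, at most $t_i/2$ gates of $V_i$ are blocked by $C$, by (S1).
Each unblocked gate of $C\cap V_i$ contributes at least $1/d_i$, so there are
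fewer than $d_i\le t_i/2$ of these. This completes the induction. Finally, a
collector in $C$ must have an input in $C$, or it would contribute 1, and
different collectors have disjoint inputs.

(iii) \emph{If $g_j\in C$, then $C$ contains an unblocked internal vertex of
tree $j$.} Otherwise every internal vertex of this tree that lies in $C$ has two
inputs in $C$. Then $C$ contains at least $2^L>t$ collectors, contrary to (ii).

Assume that $\tau(\calF)\ge R$ and $x(C)<1$. By (iii), each tree whose root is
in $C$ contributes at least $1/R$ through its own internal vertices. So fewer
than $R$ roots lie in $C$, and for some $F\in\calF$ the set $\{g_j:j\in F\}$ is
disjoint from $C$. By (i), there is a vertex $v\in C\cap V_0$. For each $i$,
either $z_i\in C$ and $z_i$ contributes at least $1/f$, or $z_i\notin C$ and
$(v,\{z_i\})\in\varsof(C)$. Adding $x_{v,\emptyset}$, we obtain
\[
x(C)\ \ge\ \frac1b+f\cdot\frac{1-1/b}f\ =\ 1,
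\]
a contradiction. So $x$ is feasible and $\LP\le N/b$.

For $\PACK$, let $\calF$ be arbitrary. Obtain $x'\ge x$ by raising the entry of
every value of cost zero to 1. The cost is still $N/b$. Suppose that $x'(C)<1$.
Then (i)--(iii) hold and $\varsof(C)$ has no value of cost zero. By (iii), $C$
contains no root. Hence it contains no $z_i$, and hence no vertex of $V_0$,
contrary to (i). So $x'$ satisfies~\eqref{eq:cluster}.
\end{proof}

\subsection{Small Parent Sets}

To \emph{split} a value $\{u_1,\dots,u_r\}$ of $v$, with $r\ge3$, put $w_1=u_1$
and add new vertices $w_2,\dots,w_r$. The only value of $w_i$ is
$\{w_{i-1},u_i\}$, of cost 0. Replace the old value of $v$ by $\{w_r\}$, at the
same cost. Cussens et al.~\cite[Theorem 2]{cussens} use a similar operation to
preserve optimal structures. We need it to preserve the relaxations as well.

\begin{lemma}\label{lem:split}
Splitting a value changes none of $\PACK$, $\LP$ and $\OPT$.
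\end{lemma}

\begin{proof}
Identify the old value with its replacement. Let $x$ satisfy~\eqref{eq:cluster}
in the old instance, and extend it to $x'$ with entry 1 on the values of the new
vertices. Let $C'$ be a cluster of the new instance, and let $C$ be its set of
old vertices. If a new vertex of $C'$ has its value disjoint from $C'$, then
$x'(C')\ge1$. Otherwise, $w_i\in C'$ implies that $C$ meets
$\{u_1,\dots,u_i\}$. Then $C$ is nonempty and $x'(C')\ge x(C)\ge1$.

Conversely, let $x'$ satisfy~\eqref{eq:cluster} in the new instance, and let $x$
be its restriction. Given an old cluster $C$, form $C'$ by adding those $w_i$
for which $C$ meets $\{u_1,\dots,u_i\}$. Then $x(C)=x'(C')\ge1$. Both maps
preserve cost, integrality and~\eqref{eq:one}.
\end{proof}

\paragraph{Related Work.}
Cascades of shrinking expander layers are familiar from Spielman's
codes~\cite{spielman} and from monotone circuits for majority~\cite{hmp}, and
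the funnel borrows this design. It has two further requirements. The leak after
the first layer must be small in total, although the number of layers is
unbounded. Also, by (S2), domains must shrink towards the last layer. This is
why the degrees $\Delta_i$, $i\ge2$, first rise and then fall.

\section{Limits of Cluster Bounds}\label{sec:limits}

\subsection{The Approximation Threshold}

\begin{theorem}\label{thm:hard}
Assume that $\mathrm{NP}\ne\mathrm{ZPP}$. For every $0<\eta<1/4$ there is a
constant $\kappa$ such that no polynomial-time algorithm approximates $\LP$
within $(1/4-\eta)n$ for all large $n$, even on instances with costs in
$\{0,1\}$ and parent sets of size at most $\kappa$. For parent sets of size at
most two, the same holds with ratio $c_0n$, for an absolute constant $c_0>0$.
\end{theorem}

\begin{proof}
Fix a rational $0<\varepsilon\le\min\{1/10,\eta/2\}$. Take $K$ as in
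Lemma~\ref{lem:funnel}, and let $\kappa=K^{28}$ and $L=21\log_2K+1$. These are
constants, and $2^L>K^{21}$.

Let $(\calF,\tau_0)$ be an input for Property~\ref{prop:hs} with
$g=2L/\varepsilon$. Let $R$ be the power of two with
$L\tau_0/\varepsilon\le R<2L\tau_0/\varepsilon$. Sample a funnel by
Lemma~\ref{lem:funnel} and complete it using $R$, $L$ and $\calF$. The added
vertices have total length at most
\[
|V_h|+qR^{L+2}+f^2q .
\]
We take the least $h$, above a sufficiently large constant, for which this is at
most $\varepsilon N$ and $|V_h|\ge R^L$. Then $R^L$ divides $|V_h|$. Since
$|V_h|=\Theta(\sqrt N)$ and $L$ is constant, $N$ is polynomial in the size of
$\calF$.

Split all values of size greater than $\kappa$. None of these belongs to a
vertex of $V_0$ or $V_1$. Any other vertex, counted together with the vertices
created by splitting its values, accounts for at most its length. By
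Lemma~\ref{lem:funnel}(b), the final instance has $n\le(1+2\varepsilon)N$
vertices. Lemmas~\ref{lem:funnel}--\ref{lem:split} give two cases.
\begin{itemize}
\item If $\tau(\calF)\le\tau_0$, then $\LP\ge(1/2-2\varepsilon)N$ for every
sample.
\item If $\tau(\calF)>g\tau_0$, then $\tau(\calF)\ge R$. With probability at
least $1/2$, we have $\LP\le1/(1/2-\varepsilon)$.
\end{itemize}
The ratio of the two thresholds is
\begin{equation}\label{eq:ratio}
(1/2-2\varepsilon)(1/2-\varepsilon)N
\ >\ (1/4-2\varepsilon)(1+2\varepsilon)N\ \ge\ (1/4-\eta)n .
\end{equation}
Given an algorithm with ratio $(1/4-\eta)n$, accept when its output exceeds
$1/(1/2-\varepsilon)$. This always accepts in the first case, and rejects with
probability at least $1/2$ in the second. Hence
$\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.

For the last statement, fix $\varepsilon=1/10$ and split every value of size
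greater than two. The gates of $V_1$ have constant length, so $n=O(N)$ and the
ratio of the thresholds is still $\Omega(n)$.
\end{proof}

\subsection{Unconditional Gaps}

The construction also measures two losses that do not depend on running time.
The first comes from relaxing integrality. The second comes from fixing the dual
variables of~\eqref{eq:one}, as ELSA does, and no choice of clusters, order or
step sizes can avoid it.

\begin{theorem}\label{thm:gaps}
Every instance satisfies $\PACK\le\LP\le\OPT\le(n/4+O(n^{2/3}))\,\PACK$. For
every $0<\eta<1/4$, each of the inequalities
\[
\OPT>(1/4-\eta)\,n\cdot\LP
\qquad\text{and}\qquad
\LP>(1/4-\eta)\,n\cdot\PACK
\]
holds on some family of instances with unbounded $n$, costs in $\{0,1\}$, size
polynomial in $n$, and parent sets of size bounded in terms of $\eta$.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}. For the others, use
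the construction of Theorem~\ref{thm:hard} with $\tau_0=1$, arbitrarily large
$h$, and a safe funnel, which exists by Lemma~\ref{lem:funnel}. If $\calF$
consists of $R$ distinct singletons, Lemmas~\ref{lem:large} and~\ref{lem:small}
give $\OPT\ge(1/2-2\varepsilon)N$ and $\LP\le1/(1/2-\varepsilon)$. If $\calF$
consists of one singleton, they give $\LP\ge(1/2-2\varepsilon)N$ and
$\PACK\le1/(1/2-\varepsilon)$. In both cases we conclude by~\eqref{eq:ratio}.
\end{proof}

\subsection{A Deterministic Reduction}

Theorem~\ref{thm:hard} uses randomness only to build the funnel. An explicit
funnel gives a smaller ratio under a weaker assumption.

\begin{theorem}\label{thm:det}
Assume that $\mathrm{P}\ne\mathrm{NP}$. For every $0<\eta<1/2$, no
polynomial-time algorithm approximates $\LP$ within $n^{1/2-\eta}$ for all large
$n$, even on instances with costs in $\{0,1\}$.
\end{theorem}

\begin{proof}
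We may take $\eta$ rational. Fix $j_0$ with $\sum_{j\ge j_0}j^{-1-\eta}\le1/2$.
Our funnel is a forest, and we index its layers in reverse: the last layer has
index $j_0$ and $R^L$ vertices, and $V_0$ has index $H$. For $j_0\le j<H$, each
vertex of layer $j$ is a $(\Delta_j,a_j)$-gate with its own private inputs in
layer $j+1$, where
\[
a_j=\lceil j/10\rceil,\qquad \Delta_j=a_j\lceil j^{1+\eta}\rceil .
\]
The leak is at most $1/2$.

Put $t_{j_0}=t$ and $t_{j+1}=a_jt_j/2$. Since inputs are private, $t_{j+1}$
vertices block at most $t_j/2$ gates, which is (S1). As $j$ grows,
$t_j=t\cdot j^{(1+o(1))j}$, while the domain size in layer $j$ is at most
$\Delta_j^{a_j}\le j^{(1/4+o(1))j}$. So a constant $t$, depending only on
$\eta$, ensures (S2) for all $j$. The funnel is then $(b,t)$-safe, with
\[
b=t_H=H^{(1+o(1))H},\qquad N=R^L\,H^{(2+\eta+o(1))H}.
\]

Fix $L$ with $2^L>t$. Apply Property~\ref{prop:hs} with $g=4L$, and complete the
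funnel with $R=4L\tau_0$. By Lemmas~\ref{lem:large} and~\ref{lem:small}, the two
cases give $\LP\ge N/4$ and $\LP\le N/b$. If the hitting set input has size $s$,
then $n\le s^{O(1)}H^{(2+\eta+o(1))H}$. Take the least $H$ with $H^H\ge s^p$,
for a large constant $p$. The instance has polynomial size. Since
$(2+\eta)(1/2-\eta)<1$, we have $b/4>n^{1/2-\eta}$ when $p$ and $s$ are large
enough.
\end{proof}

\subsection{Bounds that Do Not Use Clusters}

Theorem~\ref{thm:hard} concerns bounds that never exceed $\LP$. This restriction
is necessary, as a standard partitioning argument (see, e.g.,
\cite{halldorsson}) shows.

\begin{theorem}\label{thm:opt}
For every fixed integer $p\ge1$, $\OPT$ can be approximated within
$\lceil n/p\rceil$ in polynomial time.
\end{theorem}

\begin{proof}
Split $V$ into at most $p$ blocks of size at most $\lceil n/p\rceil$. For each
block $i$, pick a limit $\theta_i$ among the costs in the instance, and remove
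the values in that block that cost more than $\theta_i$. Try all of the at most
$m^p$ choices. Return the least $\beta=\sum_i\theta_i$ for which
\texttt{acycChecker} succeeds. The assignment found costs at most
$\lceil n/p\rceil\beta$. Taking for $\theta_i$ the largest cost that an optimal
assignment pays in block $i$ shows that $\beta\le\OPT$.
\end{proof}

Thus BNSL can be approximated within $\varepsilon n$ for every fixed
$\varepsilon>0$ and large $n$. Unless NP = ZPP, its cluster relaxation cannot be
for any $\varepsilon<1/4$.

\section{Conclusion}

For arbitrary local scores measured from the trivial bound, the best ratio
within which the cluster LP can be approximated in polynomial time is
asymptotically $n/4$, unless NP = ZPP. Packings, the restricted dual solutions
used by ELSA, suffice to attain it, and ELSA's greedy rule is within an
asymptotic factor of four of it.

These are worst-case statements. The constants in our instances are very large,
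we do not claim that their scores arise from BIC or BDeu on data sets of
polynomial size, and we have not implemented the algorithm of
Section~\ref{sec:upper}. Two questions remain open: whether the threshold $n/4$
follows from P $\neq$ NP alone, and what the best constant is for parent sets of
size two.

\end{document}
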